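\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of the Deterministic Equivalent\\ for Features Learned in One Large Gradient Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One gradient step with the maximal learning rate is enough to deform the whole feature spectrum of a two-layer network. Dandi, Pesce, Cui, Krzakala, Lu and Loureiro described this deformation by a deterministic equivalent for an extended resolvent. We give a short, self-contained proof of their theorem in a corrected form. The random matrix argument is one lemma, used twice to verify an explicit candidate on the negative real axis. We keep the full range of batch sizes, spectral parameters and test matrices, as well as almost sure convergence, and we need neither higher derivatives of the activation nor non-degeneracy. A correction is unavoidable. Besides misprints and a centering term, the original formula omits an effect of the step on the norms of the neurons. This effect leaves the self-consistent equations and the bulk spectrum intact, but an example shows that it changes the limit of the extended resolvent.
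\end{abstract}

\section{Introduction}

There are few models in which the effect of training on the representation of a neural network can be computed exactly. One is the two-layer network whose first layer takes a single large gradient step. For this model, the main theorem of Dandi et al.\ \cite[Theorem 4.6]{DPC} reduces the joint resolvent of features and labels to finitely many scalar equations. (All references to \cite{DPC} are to the arXiv version of October 2024.) We revisit that theorem with two aims:
\begin{itemize}
\item to prove it by a short argument that relies only on classical tools;
\item to repair its statement, which does not hold as printed.
\end{itemize}

\paragraph{Models ---} The network is
\[
f(x;W,a)=\frac1{\sqrt p}\sum_{j=1}^p a_j\,\sigma\big((Wx)_j\big),\qquad W\in\R^{p\times d},\quad a\in\R^p .
\]
Its features are the vector $\sigma(Wx)$. When $W$ is an isotropic random matrix plus a term of rank one, one speaks of a spiked random feature model.

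\paragraph{Gradient descent ---} Ba et al.\ \cite{Ba} showed that the first gradient is close to rank one. Moniri et al.\ \cite{Moniri} studied learning rates that grow more slowly than the maximal rate $\eta\asymp d$. At the maximal rate the spike moves every preactivation by order one, and \cite{DKL} dealt with this by conditioning on the projection of the input on the spike. Cui et al.\ \cite{Cui} then solved the spiked model by the replica method. The proof in \cite{DPC} passes to the spiked model and averages first over the data and then over the weights. It introduces order parameters that depend on the dimension, proves their concentration in both sources of randomness, and identifies their limits through two nested fixed-point problems.

\paragraph{Summary of main results ---} From \cite{DPC} we keep the self-consistent equations, the conditioning on the spike, and the separation of data from weights. The rest changes as follows.
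\begin{itemize}
\item We start from a solution of the limiting equations and \emph{verify} it. A single lemma (Lemma~\ref{lem:verify}) does this for the weights and for the data. There are no dimension-dependent unknowns to track, and no concentration of the nonlinear model in the weights to prove.
\item All estimates are made at large negative $z$, where the matrices are positive definite. Existence of the solution on $\C\setminus\R_+$ follows from the convergence itself.
\item The conditional covariance is read off from Mehler's formula, with no entrywise Taylor expansion. This applies directly to the trained weights and to Lipschitz activations.
\item We find a term that distinguishes the trained network from the spiked model, and show that it cannot be dropped (Proposition~\ref{prop:example}).
\end{itemize}

\subsection*{Further related works}

\paragraph{Feature learning --} Young, Mont\'ufar and Sonthalia \cite{YMS1} observed, for steps below the maximal scale, that training shifts the preactivation variances and that expansions which ignore the shift can fail. Our additional term is an effect of the same kind at the maximal scale. In \cite{YMS2} they compare a polynomial approximation of the trained features with a Gaussian surrogate. We know of no second proof of the theorem of \cite{DPC}.

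\paragraph{Deterministic equivalents --} The ingredients of Lemma~\ref{lem:verify} are classical. The leave-one-out identity is the one used by Bai and Zhou \cite{BZ}. That moments of linear forms suffice for the resolvent to concentrate was shown by El Karoui and K\"osters \cite{EKK}. The comparison of the mean resolvent with a fixed point at a real spectral parameter follows Louart and Couillet \cite{LC}, and extension by analyticity is a standard device \cite{HLN}. Our estimate for the Hadamard square adapts an argument of El Karoui \cite{EK}. We use no limit theorem from these works, nor from the recent literature on local laws \cite{FMPW} and block Wishart matrices \cite{MS}.

\section{Notations and Setting}

The samples are independent, with $x_\mu\sim\mathcal N(0,I_d)$ and $y_\mu=g(x_\mu^\top w^\star)$ for a fixed unit vector $w^\star$. Let $w_j$ be the rows of the initial matrix $W^0$. A first batch of $n_0$ samples produces the matrix $W^1$ with rows
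\begin{equation}\label{eq:step}
w_j^1=w_j+\frac{\eta\,a_j^0}{n_0\sqrt p}\sum_{\mu=1}^{n_0}\big(y_\mu-f(x_\mu;W^0,a^0)\big)\,\sigma'(w_j^\top x_\mu)\,x_\mu .
\end{equation}
The features $\phi=\sigma(W^1x)$ are then evaluated on a second batch of $n$ fresh samples.

\begin{assumption}[Initialization]\label{ass:init}
The $w_j$ are uniform on the unit sphere, and $a^0_j=\tilde a_j/\sqrt p$, where $\tilde a_j$ takes $k$ fixed values $\mathsf a_1,\dots,\mathsf a_k$ with probabilities $\pi_1,\dots,\pi_k>0$. These variables are independent of each other and of the data.
\end{assumption}

\begin{assumption}[High-dimensional regime]
As $d\to\infty$, the ratios $n/d$, $p/d$, $\eta/d$ tend to $\alpha,\beta,\tilde\eta\in(0,\infty)$, and $n_0=\Omega(d^{1+\epsilon})$ for some $\epsilon>0$. We put $\gamma=\alpha/\beta$.
\end{assumption}

\begin{assumption}[Activation function]\label{ass:act}
The activation $\sigma$ is odd and Lipschitz. The link $g$ is bounded and Lipschitz, and $\E g'(\xi)\ne0$ for $\xi\sim\mathcal N(0,1)$.
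\end{assumption}

These follow from the assumptions of \cite{DPC}. Let $h_\ell$ be the orthonormal Hermite polynomials, and let $c_\ell$ and $c_\ell^\star$ be the coefficients of $\sigma$ and $g$ in this basis. Thus $c_1^\star=\E g'(\xi)\neq0$. The neurons fall into blocks $\cB_q=\{j:\tilde a_j=\mathsf a_q\}$, and $q(j)$ is the block of $j$. Set
\[
\theta=W^0w^\star,\qquad
\zeta_q=\frac{\tilde\eta\,\mathsf a_q}{\beta}\,c_1c_1^\star,\qquad
\tau_q=\frac{\tilde\eta\,\mathsf a_q}{\beta}\,\sqrt6\,c_3c_1^\star .
\]
The \emph{spiked model} is obtained by replacing \eqref{eq:step} with $w^1_j=w_j+\zeta_{q(j)}w^\star$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$ for the Frobenius and trace norms, $\odot$ for the entrywise product, and $\R_+=[0,\infty)$.

\section{Asymptotics of the First Gradient Step}

For sequences of vectors in $\R^p$, write $e_j\approx e'_j$ if $e-e'$ is the sum of two vectors: one that is constant on each block with entries tending to zero, and one whose Euclidean norm tends to zero.

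\begin{lemma}\label{lem:step}
There is a unit vector $v$, determined by the initialization and the first batch, with the following property. Let $\hat u=W^1v$, and let $U=W^1(I-vv^\top)$ have rows $U_j$. Then, almost surely,
\begin{gather*}
\|v-w^\star\|\to0,\qquad \|U-W^0(I-w^\star w^{\star\top})\|\to0,\\
\hat u_j\approx\zeta_{q(j)}+\theta_j,\qquad \|U_j\|^2\approx1+2\tau_{q(j)}\theta_j .
\end{gather*}
The same holds for the spiked model, with $v=w^\star$ and with $\tau$ replaced by $0$.
\end{lemma}

\paragraph{The direction of the spike --} Unlike \cite[Lemma 3.1]{DPC}, we do not replace $v$ by $w^\star$ inside $W^1$. The sampling error of $v$ has order $\sqrt{d/n_0}$ and is multiplied by a vector of norm of order $\sqrt d$. That replacement is therefore small in operator norm only when $n_0\gg d^2$.

\paragraph{The norms of the neurons --} Each term $2\tau_{q(j)}\theta_j$ has order $d^{-1/2}$, so it is invisible in the operator norm of the weights. Together, however, these terms form a vector of norm of order one, which enters the conditional mean of the features.

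\section{Main Results}

\paragraph{Extended features and resolvent --} The following objects are those of \cite{DPC}. Put $N=1+k+p$.

\begin{definition}[Extended resolvent]
Let $\bar\phi_q$ be the average of $\phi_j$ over $\cB_q$, and let $\tilde\phi_j=\phi_j-\bar\phi_{q(j)}$. The extended feature of a sample is $\phi^e=(y,\bar\phi,\tilde\phi)\in\R^N$. Summing over the second batch, set
\[
G_e(z)=\Big(\frac1p\sum_{\mu=1}^n\phi^e_\mu\phi_\mu^{e\top}-zI\Big)^{-1},\qquad z\in\C\setminus\R_+ .
\]
\end{definition}

\begin{definition}[Shifted Hermite coefficients]
For $\kappa\in\R$, $q\in[k]$ and $\xi\sim\mathcal N(0,1)$, let
\[
c_{\ell,q}(\kappa)=\E\big[\sigma(\kappa\zeta_q+\xi)h_\ell(\xi)\big],\qquad \rho_q(\kappa)=\sum_{\ell\ge2}c_{\ell,q}(\kappa)^2 .
\]
\end{definition}

Since $c_{1,q}^2+\rho_q$ is the variance of $\sigma(\kappa\zeta_q+\xi)$, both $c_{1,q}$ and $\rho_q$ are bounded in $\kappa$.

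\paragraph{Deterministic equivalent --} The unknowns are a vector $b\in\C^k$ and a symmetric matrix $\psi\in\C^{k\times k}$. With $\kappa\sim\mathcal N(0,1)$ and $D_b=\diag(b)$, they determine
\begin{gather*}
\chi(\kappa)=\frac1\beta\Big(\sum_{q,q'}\psi_{qq'}\,c_{1,q}(\kappa)c_{1,q'}(\kappa)+\sum_qb_q\,\rho_q(\kappa)\Big),\\
V_{qq'}=\gamma\,\E\frac{c_{1,q}(\kappa)c_{1,q'}(\kappa)}{1+\chi(\kappa)},\qquad
\nu_q=\gamma\,\E\frac{\rho_q(\kappa)}{1+\chi(\kappa)},\qquad L=V(I+D_bV)^{-1}.
\end{gather*}
The self-consistent equations are
\begin{equation}\label{eq:fp}
b_q=\frac{\beta\pi_q}{L_{qq}+\nu_q-z},\qquad \psi=D_b-D_bLD_b .
\end{equation}
The right side of the second equation also equals $D_b(I+VD_b)^{-1}$.

\begin{definition}[Deterministic equivalent]
Let $\Pi_q$ be the orthogonal projection of $\R^N$ onto the vectors $(0,0,e)$ such that $e\in\R^p$ is supported on $\cB_q$ and has zero sum. Let
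\begin{equation}\label{eq:m}
m(\kappa)=\Big(g(\kappa),\ \big(c_{0,q}(\kappa)\big)_{q\le k},\ \big(\theta_j\,[\kappa\,c_{1,q(j)}(\kappa)+\sqrt2\,\tau_{q(j)}\,c_{2,q(j)}(\kappa)]\big)_{j\le p}\Big)\in\R^N .
\end{equation}
Given a solution of \eqref{eq:fp}, define
\begin{equation}\label{eq:G}
\cM=\gamma\,\E_\kappa\frac{m(\kappa)m(\kappa)^\top}{1+\chi(\kappa)},\qquad
\cG_e(z)=\Big(\cM+\sum_q(L_{qq}+\nu_q)\Pi_q-zI\Big)^{-1}.
\end{equation}
\end{definition}

The vectors $m(\kappa)$ lie in a fixed subspace of dimension at most $2k+1$, so $\cM$ has bounded rank.

\begin{theorem}[Deterministic equivalent]\label{thm:main}
Let Assumptions \ref{ass:init}--\ref{ass:act} hold.
\begin{itemize}
\item[(i)] The system \eqref{eq:fp} has exactly one solution that is analytic on $\C\setminus\R_+$ and satisfies $\im b_q\ge0$, $\im\nu_q\le0$ and $\im V\preceq0$ for $\im z>0$. For this solution, both $|b_q(z)|/(\beta\pi_q)$ and $\|\cG_e(z)\|$ are at most $1/\operatorname{dist}(z,\R_+)$.
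\item[(ii)] Let $A\in\C^{N\times N}$ be a sequence of matrices with bounded trace norm, either deterministic or functions of $(\theta,a^0)$. Then, almost surely, for every $z\in\C\setminus\R_+$,
\[
\Tr\big(AG_e(z)\big)-\Tr\big(A\,\cG_e(z)\big)\longrightarrow0 .
\]
\end{itemize}
The same holds for the spiked model, with $\tau$ replaced by $0$ in \eqref{eq:m}.
\end{theorem}

\begin{corollary}[Stieltjes transform]
The Stieltjes transform of the empirical spectral measure of $p^{-1}\sum_\mu\tilde\phi_\mu\tilde\phi_\mu^\top$ converges almost surely to $\beta^{-1}\sum_qb_q(z)$.
\end{corollary}

\begin{proof}
Take $A=I/p$. Setting the first $k+1$ coordinates of $\phi^e$ to zero, or deleting $\cM$ from \eqref{eq:G}, changes the corresponding resolvent by a matrix of bounded rank and norm. Finally, $\Tr\Pi_q/p\to\pi_q$.
\end{proof}

\paragraph{Interpretation and proof sketch --} Given $\kappa=v^\top x$, the extended feature has mean close to $m(\kappa)$ and the covariance of a linear model with noise. To identify the resolvent $(B+\sum_{i\le n}Y_iY_i^\top)^{-1}$ of an i.i.d.\ sum, it suffices to exhibit a matrix $M$ with
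\[
M^{-1}=B+n\,\E\big[Y(I+Y^\top MY)^{-1}Y^\top\big]+o(1).
\]
For the sum over samples, the candidate is a matrix $\Gamma$ built from the conditional moments. This $\Gamma$ is itself the resolvent of an i.i.d.\ sum, now over the columns of the weights, and the candidate for that sum is $\cG_e$. The equation for $\psi$ makes the first candidate pass the test, and the equation for $b$ does the same for the second.

\section{Consequences of the Main Results}\label{sec:cons}

\paragraph{Comparison with the original formula --} In the notation of \cite[Definition 4.5]{DPC}, with $\gamma$ in place of $\alpha$, our matrix $\cM$ at $\tau=0$ is
\[
\begin{pmatrix}A^*_{11}&(A^*_{21})^\top\odot\theta^\top\\ \theta\odot A^*_{21}&(V+\gamma S^*)_e\odot\theta\theta^\top\end{pmatrix},
\]
and \eqref{eq:fp} is their system. The statements differ in three ways.
\begin{enumerate}
\item \emph{Misprints and conventions.} The factor $\alpha$ in their equations must be $\lim n/p$, since the covariance is normalized by $p$. The factor $\beta$ is inverted in their corollary and in their bound on $b_q$. The block $A_{22}^*$ should read $\diag(\beta\pi/b)_e+V_e\odot\theta\theta^\top$, which is asymptotically the inverse of the matrix $M_d^\theta$ in their appendix. We impose the sign of $\im V$ as a quadratic form and not entrywise.
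\item \emph{Centering.} Their formula has coordinate projections where \eqref{eq:G} has $\Pi_q$. If $e$ is the normalized indicator of $\cB_q$, then $e^\top\phi^e=0$, so $e^\top G_e(z)e=-1/z$ exactly. Coordinate projections would give the limit $1/(L_{qq}+\nu_q-z)$.
\item \emph{Neuron norms.} Their formula has $\tau=0$. This is right for the spiked model, and for the trained network when $c_3=0$. It is not right in general, as we now show.
\end{enumerate}

\paragraph{The trained network and the spiked model --} The two have the same limiting bulk spectrum, because $\tau$ does not appear in \eqref{eq:fp}. They can be told apart by the label entry $G_e(-\lambda)_{11}$, which corresponds to a deterministic $A$ of rank one. The following example satisfies every assumption of \cite{DPC}.

\begin{proposition}\label{prop:example}
Let $k=1$, $\mathsf a_1=1$, $\sigma=\operatorname{erf}$ and $g=\tanh$. For each large $\lambda$, the difference between the values of $G_e(-\lambda)_{11}$ for the trained network and for the spiked model has almost surely a positive lower limit.
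\end{proposition}

\begin{proof}
Write $\zeta=\zeta_1\neq0$. Differentiating $\E\operatorname{erf}(a+\xi)=\operatorname{erf}(a/\sqrt3)$ gives $c_{1,1}(\kappa)>0$, $\sqrt2c_{2,1}(\kappa)=-\frac23\kappa\zeta c_{1,1}(\kappa)$ and $\tau_1=-\frac23\zeta$. The term in $\tau$ therefore multiplies the last $p$ entries of $m$ by $\omega=1+4\zeta^2/9>1$.

Write the two equivalents as $(H+\lambda I)^{-1}$ and $(H^\circ+\lambda I)^{-1}$. As $\chi\ge0$ on the negative axis (Appendix~\ref{app:end}), $H$ and $H^\circ$ are bounded uniformly in $\lambda$. Their first columns agree in the first two entries, and continue with $\omega t_\lambda\theta$ and $t_\lambda\theta$ respectively. Here $t_\lambda=\gamma\E[\kappa g(\kappa)c_{1,1}(\kappa)/(1+\chi(\kappa))]$, which has a positive limit as $\lambda\to\infty$. By the Neumann series, the $(1,1)$ entries of the equivalents differ by
\[
\lambda^{-3}(\omega^2-1)\,t_\lambda^2\,\|\theta\|^2+O(\lambda^{-4}).
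\]
Since $\|\theta\|^2\to\beta$, the claim follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions and Limitations}

The deterministic equivalent follows from a description of the gradient step, a computation of two conditional moments, and two uses of one resolvent lemma. Like the original theorem, ours is asymptotic, and it is confined to Gaussian data, odd activations, a finitely supported second layer and a superlinear first batch. We have not rederived the test error formula that \cite{DPC} deduces from the equivalent. Proposition~\ref{prop:example} suggests that it too should contain $\tau$ when applied to the trained network.

\appendix
\section*{Supplementary material}

\section{Structure of the Appendix}
Appendix~\ref{app:pre} lists the standard facts that we use. Appendix~\ref{app:step} proves Lemma~\ref{lem:step}, and Appendix~\ref{app:de} proves Theorem~\ref{thm:main}.

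\section{Preliminaries}\label{app:pre}

Constants $C,c$ are deterministic and do not depend on $d$ or on the spectral parameter. Bounds are meant for all large $d$. For vectors and matrices, $O(\cdot)$ and $o(\cdot)$ refer to $\|\cdot\|$. We take the models for different $d$ to be independent. This loses nothing: by the two Borel--Cantelli lemmas, if an independent sequence tends to zero almost surely, then it does so under every coupling.

Write $X=O_*(\delta)$ if $(\E\|X\|^r)^{1/r}\le C_r\delta$ for every $r$, uniformly in any indices on which $X$ depends. Such bounds add and multiply, and a vector with $l$ entries $O_*(\delta)$ is $O_*(\sqrt l\,\delta)$. The maximum of polynomially many $O_*(d^{-c})$ variables tends to zero almost surely.

\begin{itemize}
\item[(P1)] \emph{Burkholder's inequality} \cite{Bur}. Martingale differences satisfy $\|\sum_iX_i\|_{L^r}\le C_r(\sum_i\|X_i\|_{L^r}^2)^{1/2}$ for $r\ge2$. So an average of $l$ (conditionally) independent centered $O_*(\delta)$ scalars is $O_*(\delta/\sqrt l)$. Diagonalizing the symmetric part of $M$ gives $\xi^\top M\xi=\Tr M+O_*(\sqrt d\,\|M\|)$ for a standard Gaussian vector $\xi$ of dimension $O(d)$.
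\item[(P2)] \emph{Gaussian concentration} \cite{BLM,Ver}. For a standard Gaussian vector $\xi$, $\operatorname{Var}\varphi(\xi)\le\E\|\nabla\varphi(\xi)\|^2$, and $\varphi(\xi)-\E\varphi(\xi)=O_*(\operatorname{Lip}\varphi)$. A standard Gaussian $p\times d$ matrix has norm at most $\sqrt p+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$. Normalizing its rows shows that $\|W^0\|=O_*(1)$, that $\|W^0\|\le C$ eventually almost surely, and that $w_j^\top e=O_*(d^{-1/2})$ for every fixed unit vector $e$.
\item[(P3)] \emph{Mehler's formula} \cite[Chapter 11]{OD}. If $\xi,\xi'$ are jointly Gaussian and standard, with correlation $t$, then $\E[h_\ell(\xi)h_{\ell'}(\xi')]=t^\ell\,\mathbf 1_{\ell=\ell'}$.
\item[(P4)] \emph{Schur's inequalities} \cite[Section 5.5]{HJ}. We have $\|M\odot M'\|\le\|M\|\|M'\|$. If $K\succeq0$ has unit diagonal, then $\|K\odot M\|\le\|M\|$. In particular $\|K^{\odot\ell}\|\le\|K\|$ for $\ell\ge1$.
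\item[(P5)] \emph{Matrix Bernstein inequality} \cite[Theorem 1.6]{Tropp}. Let $X_\mu$ be independent centered $p\times d$ matrices with $\|X_\mu\|\le R$, such that $\sum\E X_\mu X_\mu^\top$ and $\sum\E X_\mu^\top X_\mu$ have norm at most $S$. Then $\mathbb P(\|\sum X_\mu\|\ge t)\le(p+d)\exp(-t^2/(2S+2Rt/3))$.
\item[(P6)] \emph{Vitali's theorem.} If a locally bounded sequence of analytic functions on a domain converges on a set with an accumulation point in the domain, then it converges everywhere to an analytic function.
\end{itemize}

By (P1) and (P2), almost surely,
\begin{equation}\label{eq:theta}
\frac{|\cB_q|}p\to\pi_q,\qquad\|\theta\|^2\to\beta,\qquad\max_j|\theta_j|\to0,\qquad\sum_j\theta_j^4\to0,\qquad\frac1{\sqrt p}\sum_{j\in\cB_q}\theta_j\to0 .
\end{equation}

\section{Spiked Approximation: Proof of Lemma \ref{lem:step}}\label{app:step}

For the spiked model, $\hat u_j=\zeta_{q(j)}+\theta_j$ and $\|U_j\|^2=1-\theta_j^2$, so \eqref{eq:theta} suffices. For the trained network, put $\eta_j=\eta\tilde a_j/p$ and $\hat y_\mu=f(x_\mu;W^0,a^0)$. The function $s=\sigma'-c_1$ is bounded, even, and has Gaussian mean zero. Equation \eqref{eq:step} becomes
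\[
w_j^1=\tilde w_j+\eta_jc_1c_1^\star\,\tilde v,\qquad \tilde w_j=w_j+\eta_j(D_j-F_j),
\]
where
\[
\tilde v=\frac1{c_1^\star n_0}\sum_\mu(y_\mu-\hat y_\mu)x_\mu,\qquad
D_j=\frac1{n_0}\sum_\mu y_\mu s(w_j^\top x_\mu)x_\mu,\qquad
F_j=\frac1{n_0}\sum_\mu\hat y_\mu s(w_j^\top x_\mu)x_\mu .
\]
Let $\widetilde W,D,F$ be the matrices with rows $\tilde w_j,D_j,F_j$, and let $\E_0$ be the expectation over the first batch.

\paragraph{Means.} Let $\varphi$ be Lipschitz with first Hermite coefficient $\varphi_1$. For unit vectors $w,w'$ with $t=w^\top w'$,
\begin{equation}\label{eq:stein}
\E\big[\varphi(w'^\top x)\,s(w^\top x)\,x\big]=\sqrt6\,c_3\varphi_1\,t\,w+O(t^2).
\end{equation}
For the component along $w$, apply (P3) to $\varphi$ and the odd function $\xi s(\xi)$, whose first coefficient is $\E[(\xi^2-1)\sigma'(\xi)]=\sqrt6c_3$. By Gaussian integration by parts, the orthogonal component is $(w'-tw)\,\E[\varphi'(w'^\top x)s(w^\top x)]$. This is $O(t^2)$ by (P3), since the coefficients of $s$ of orders $0$ and $1$ vanish.

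Apply \eqref{eq:stein} to $g$, and to each term of $\hat y=p^{-1}\sum_i\tilde a_i\sigma(w_i^\top x)$. This gives
\begin{equation}\label{eq:ED}
\E_0D_j=\sqrt6\,c_3c_1^\star\,\theta_jw_j+O(\theta_j^2)
\end{equation}
and, using (P1) given $w_j$,
\[
\|\E_0F_j\|\le\frac Cp\Big|\sum_i\tilde a_i\,w_i^\top w_j\Big|+\frac Cp\sum_i(w_i^\top w_j)^2=O_*(d^{-1}).
\]
Also $\E_0\tilde v=w^\star-c_1W^{0\top}\tilde a/(c_1^\star p)=w^\star+O_*(d^{-1/2})$.

\paragraph{Fluctuations.} As a function of $x$, $\hat y$ is odd and $C\|W^0\|p^{-1/2}$-Lipschitz, so $\hat y=O_*(d^{-1/2})$. Applying (P1) to each entry of $\tilde v$ and $F$, we obtain
\[
\|\tilde v-w^\star\|+\|F\|_F=O_*\big(d^{-1/2}+\sqrt{d/n_0}\big),
\]
which tends to zero almost surely.

Next, $\|\E_0D\|\le C\|W^0\|\max_j|\theta_j|+C(\sum_j\theta_j^4)^{1/2}\to0$ by \eqref{eq:ED}. Fix $W^0$ with $\|W^0\|\le C$, and truncate the summands of $D$ to $X=y\,s(W^0x)x^\top\mathbf 1_{\|x\|\le2\sqrt d}$. The discarded part of $D$ has expected norm $O(e^{-cd})$. By (P3) and (P4), $\|\E_0[s(W^0x)s(W^0x)^\top]\|\le C$. Hence $\|X\|$, $\|\E_0XX^\top\|$ and $\|\E_0X^\top X\|$ are all at most $Cd$. By (P5), the truncated average is farther than $\delta\in(0,1)$ from its mean with probability at most $(p+d)e^{-c\delta^2n_0/d}$. Thus $\|D\|\to0$, and $\widetilde W=W^0+o(1)$ almost surely.

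\paragraph{Row norms.} Split $D_j=D_j^\parallel+D_j^\perp$ along a plane containing $w_j$ and $w^\star$ and its orthogonal complement. Given the initialization and the projections of the samples on this plane, $D_j^\perp$ is a centered isotropic Gaussian vector in dimension $d-2$. By (P1) and (P3), its variance per coordinate is
\[
\frac1{n_0^2}\sum_\mu y_\mu^2\,s(w_j^\top x_\mu)^2=\frac{\varsigma+O_*(d^{-1/2})}{n_0},\qquad\varsigma=\E g(\xi)^2\;\E s(\xi)^2 .
\]
Therefore $\|D_j^\perp\|^2=\varsigma d/n_0+O_*(\sqrt d/n_0)$. Moreover $D_j^\parallel=\E_0D_j+O_*(n_0^{-1/2})$ by (P1). Pythagoras' theorem and \eqref{eq:ED} give
\[
\|w_j+\eta_jD_j\|^2=1+2\sqrt6\,\eta_jc_3c_1^\star\,\theta_j+\eta_j^2\varsigma\,d/n_0+O_*\big(d^{-1}+n_0^{-1/2}\big).
\]
The coefficient of $\theta_j$ tends to $2\tau_{q(j)}$. The next term is constant on blocks and tends to zero. The errors form a vector of norm $O_*(d^{-1/2}+\sqrt{d/n_0})$. Subtracting $\eta_jF_j$ changes the squared norm by $O(\|F_j\|)$, and $\|F\|_F\to0$. Hence $\|\tilde w_j\|^2\approx1+2\tau_{q(j)}\theta_j$.

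\paragraph{Conclusion.} Take $v=\tilde v/\|\tilde v\|$ and $\theta'=\widetilde Wv=\theta+o(1)$. Then
\[
U=\widetilde W(I-vv^\top),\qquad\hat u_j=\eta_jc_1c_1^\star\|\tilde v\|+\theta_j',\qquad\|U_j\|^2=\|\tilde w_j\|^2-\theta_j'^2 .
\]
Since $\sum_j\theta_j'^4\to0$, all the claims follow. \qed

\section{Deterministic Equivalent}\label{app:de}

From here on we use only the conclusions of Lemma~\ref{lem:step}, so the argument covers both models.

\subsection{Conditional moments}

Write $w_j=\theta_jw^\star+(1-\theta_j^2)^{1/2}\omega_j$. The $\omega_j$ are independent of $\theta$ and uniform on the unit sphere of $(w^\star)^\perp\cong\R^{d'}$, where $d'=d-1$. Let $\Omega$ be the $p\times d'$ matrix with these rows. Multiply the rows by independent copies of the length of an $\mathcal N(0,I_{d'}/d)$ vector. This gives a matrix $Z$ with i.i.d.\ $\mathcal N(0,1/d)$ entries, independent of $(\theta,a^0)$ and of the data. The multipliers tend to $1$ uniformly. So the Gram matrix $K$ of the unit vectors $U_j/\|U_j\|$ satisfies, by Lemma~\ref{lem:step},
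\begin{equation}\label{eq:K}
K=\Omega\Omega^\top+o(1)=ZZ^\top+o(1),\qquad\|K\|\le C,\qquad\text{almost surely.}
\end{equation}

\begin{lemma}\label{lem:had}
Almost surely, $K^{\odot2}=I+\mathbf 1\mathbf 1^\top/d'+o(1)$ and $\sup_{\ell\ge3}\|K^{\odot\ell}-I\|\to0$.
\end{lemma}

\begin{proof}
Let $H_{ii}=0$ and $H_{ij}=(\omega_i^\top\omega_j)^2-1/d'=O_*(d^{-1})$ for $i\ne j$. For distinct $i,j,l$, the fourth moments of the uniform measure give
\[
\E[H_{il}H_{lj}\mid\omega_i,\omega_j]=\frac{1+2(\omega_i^\top\omega_j)^2}{d'(d'+2)}-\frac1{d'^2}=\frac{2H_{ij}}{d'(d'+2)} .
\]
So $(H^2)_{ij}=O_*(d^{-3/2})$ by (P1), while $(H^2)_{ii}=O_*(d^{-1})$. Hence $\|H\|^2\le\|H^2\|_F=O_*(d^{-1/2})$. This proves the first claim for $\Omega\Omega^\top$, and it passes to $K$ by \eqref{eq:K} and (P4). Multiplying it entrywise by $K^{\odot(\ell-2)}$ and using (P4) gives $\|K^{\odot\ell}-I\|\le\|K\|/d'+o(1)$, uniformly in $\ell\ge3$.
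\end{proof}

When $Z$ is multiplied by $\Pi_q$, we pad it with $k+1$ zero rows on top. Define
\[
R(\kappa)=m(\kappa)m(\kappa)^\top+\sum_q\rho_q(\kappa)\Pi_q+\sum_{q,q'}c_{1,q}(\kappa)c_{1,q'}(\kappa)\,\Pi_qZZ^\top\Pi_{q'} .
\]

\begin{proposition}\label{prop:mom}
For almost every realization of the initialization, the first batch and $Z$, the following hold for a fresh sample $x$, with $\kappa=v^\top x$.
\begin{itemize}
\item[(a)] $\|\E[\phi^e\phi^{e\top}\mid\kappa]-R(\kappa)\|\le o(1)(1+\kappa^4)$, where $o(1)$ does not depend on $\kappa$.
\item[(b)] $e^\top\phi^e=O_*(1)$, uniformly over unit vectors $e$.
\item[(c)] For fixed symmetric matrices $M$ with $\|M\|\le1$, $\ p^{-1}\big(\phi^{e\top}M\phi^e-\Tr MR(\kappa)\big)\to0$ in $L^2$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $x=\kappa v+x_\perp$, so that $\phi_j=\sigma(\kappa\hat u_j+U_j^\top x_\perp)$. As functions of $x_\perp$, the vector $\phi^e$ is $C$-Lipschitz, and its coordinates $y$ and $\bar\phi_q$ are $o(1)$-Lipschitz. Throughout, $\varepsilon(\kappa)$ denotes a term of norm at most $o(1)(1+\kappa^2)$.

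\emph{The mean.} Since $v-w^\star\to0$, we have $\E[y\mid\kappa]=g(\kappa)+\varepsilon(\kappa)$. Let $\bar\sigma(a,r)=\E\sigma(a+\sqrt r\,\xi)$. This function solves the heat equation $2\partial_r\bar\sigma=\partial_a^2\bar\sigma$. Each of its derivatives of positive order is bounded on $\R\times[\frac12,2]$, because $\sigma$ is Lipschitz. At the point $(\kappa\zeta_q,1)$,
\[
\bar\sigma=c_{0,q}(\kappa),\qquad\partial_a\bar\sigma=c_{1,q}(\kappa),\qquad2\partial_r\bar\sigma=\sqrt2\,c_{2,q}(\kappa).
\]
Now $\E[\phi_j\mid\kappa]=\bar\sigma(\kappa\hat u_j,\|U_j\|^2)$. Expand to first order around $P_q=(\kappa(\zeta_q+\delta_q),1+\delta'_q)$, where $\delta_q,\delta_q'\to0$ are the block-constant errors in Lemma~\ref{lem:step}. Then move the first derivatives from $P_q$ to $(\kappa\zeta_q,1)$. As $\|\theta\|\le C$ and $\sum\theta_j^4\to0$, we get, up to a vector $\varepsilon(\kappa)$,
\[
\E[\phi_j\mid\kappa]=\bar\sigma(P_q)+\theta_j\big[\kappa\,c_{1,q}(\kappa)+\sqrt2\,\tau_q\,c_{2,q}(\kappa)\big],\qquad j\in\cB_q .
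\]
The average over $\cB_q$ is $c_{0,q}(\kappa)+\varepsilon(\kappa)$. Centering removes $\bar\sigma(P_q)$ exactly, and changes the second term by $\varepsilon(\kappa)$, by \eqref{eq:theta}. Thus $\E[\phi^e\mid\kappa]=m(\kappa)+\varepsilon(\kappa)$, and $\|m(\kappa)\|\le C(1+|\kappa|)$.

\emph{The covariance.} By the Lipschitz bounds and (P2), the first $k+1$ rows and columns of $\operatorname{Cov}(\phi^e\mid\kappa)$ have norm $o(1)$. Let $\Lambda_\ell$ be the diagonal matrix of the $\ell$th Hermite coefficients of the functions $\xi\mapsto\sigma(\kappa\hat u_j+\|U_j\|\xi)$. Then $\sum_{\ell\ge1}\Lambda_\ell^2\preceq CI$, so $\|\sum_{\ell\ge1}\Lambda_\ell M_\ell\Lambda_\ell\|\le C\sup_\ell\|M_\ell\|$ for symmetric matrices $M_\ell$. By (P3), \eqref{eq:K} and Lemma~\ref{lem:had},
\[
\operatorname{Cov}(\phi\mid\kappa)=\sum_{\ell\ge1}\Lambda_\ell K^{\odot\ell}\Lambda_\ell
=\Lambda_1ZZ^\top\Lambda_1+\sum_{\ell\ge2}\Lambda_\ell^2+\frac{\Lambda_2\mathbf 1\mathbf 1^\top\Lambda_2}{d'}+o(1).
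\]
The $j$th function is within $\varepsilon(\kappa)$ of $\sigma(\kappa\zeta_{q(j)}+\cdot)$ in Gaussian $L^2$, uniformly in $j$. At a cost $\varepsilon(\kappa)$, we may therefore replace the diagonal entries of $\Lambda_1$, $\Lambda_2$ and $\sum_{\ell\ge2}\Lambda_\ell^2$ by $c_{1,q(j)}$, $c_{2,q(j)}$ and $\rho_{q(j)}$. Centering then removes the third term, and turns the first two into $R(\kappa)-m(\kappa)m(\kappa)^\top$. This proves (a).

Claim (b) follows from the bound on the conditional mean and from (P2) applied to $x_\perp$. For (c), part (a) controls the conditional mean. By (P2), the conditional variance is at most $Cp^{-2}\E[\|\phi^e\|^2\mid\kappa]$, which has expectation $O(1/p)$ by (b).
\end{proof}

\subsection{Verifying a candidate}

\begin{lemma}\label{lem:verify}
Let $Y,Y_1,\dots,Y_l$ be i.i.d.\ real matrices with $N$ rows and at most $k$ columns, where $l,N\le Cd$. Assume that $Y^\top e=O_*(d^{-1/2})$, uniformly over unit vectors $e$. There is a number $\lambda_0\ge1$, depending only on the constants in these hypotheses, with the following property. Let $\lambda\ge\lambda_0$, and let $B,M$ be deterministic symmetric matrices with $B\succeq\lambda I$, $M^{-1}\succeq\lambda I$ and
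\begin{equation}\label{eq:test}
M^{-1}=B+T(M)+o(1),\qquad T(M):=l\,\E\big[Y(I+Y^\top MY)^{-1}Y^\top\big].
\end{equation}
Then $G=(B+\sum_iY_iY_i^\top)^{-1}$ satisfies $\|\E G-M\|\to0$, and $\Tr A(G-M)\to0$ almost surely for deterministic $A$ of bounded trace norm. Moreover, if $G_i$ is $G$ with the $i$th term left out, then for unit vectors $e,e'$,
\begin{equation}\label{eq:conc}
e^\top(G_i-\E G)e'=O_*(d^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
We have $\|G\|,\|G_i\|\le1$ and $\|Y\|=O_*(1)$. Put $J_i=(I+Y_i^\top G_iY_i)^{-1}$, so that $\|J_i\|\le1$. The resolvent identity gives
\begin{equation}\label{eq:loo}
GY_i=G_iY_iJ_i,\qquad G_i-G=G_iY_iJ_iY_i^\top G_i .
\end{equation}

\emph{Concentration.} Since $G_i$ is independent of $Y_i$, \eqref{eq:loo} shows that $e^\top(G-G_i)e'=O_*(d^{-1})$. Let $\E_i$ be the expectation given $Y_1,\dots,Y_i$. Then $G-\E G=\sum_i(\E_i-\E_{i-1})(G-G_i)$, so (P1) yields $e^\top(G-\E G)e'=O_*(d^{-1/2})$. This implies \eqref{eq:conc}. By the singular value decomposition of $A$, it also implies $\Tr A(G-\E G)=O_*(d^{-1/2}\|A\|_{\rm tr})$.

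\emph{The mean.} Let $Q$ be independent of $Y$ with $\|Q\|\le1$, and let $\Delta$ be any random square matrix of the right size. Testing against unit vectors and using H\"older's inequality, we have
\begin{equation}\label{eq:holder}
\big\|l\,\E[QY\Delta Y^\top]\big\|\le C\,(\E\|\Delta\|^2)^{1/2}.
\end{equation}
Let $\delta=\|\E G-M\|$ and $J=(I+Y_1^\top MY_1)^{-1}$. By \eqref{eq:conc}, applied given $Y_1$,
\[
\|J_1-J\|\le\|Y_1^\top(G_1-M)Y_1\|=O_*(\delta+d^{-1/2}).
\]
Take expectations in $I=GB+\sum_iGY_iY_i^\top$. Using \eqref{eq:loo}, then \eqref{eq:holder} and the independence of $G_1$ and $Y_1$, we find
\[
I=(\E G)B+l\,\E[G_1Y_1J_1Y_1^\top]=(\E G)B+(\E G_1)\,T(M)+O(\delta+d^{-1/2}).
\]
Here $\E G_1=\E G+O(d^{-1})$, and $\|T(M)\|\le C$ by \eqref{eq:holder}. So \eqref{eq:test} gives $\|I-(\E G)M^{-1}\|\le C\delta+o(1)$. Multiplying by $M$, we obtain $\delta\le C\delta/\lambda+o(1)$. Hence $\delta\to0$ once $\lambda\ge2C$.
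\end{proof}

\subsection{The equivalent on the negative axis}

Let $z=-\lambda<0$. Consider the compact convex set of real pairs $(b,\psi)$ with $0\le b_q\le\beta/\lambda$ and $0\preceq\psi\preceq(\beta/\lambda)I$. On this set $\chi\ge0$, $0\le\nu_q\le C$ and $0\preceq V\preceq CI$. Moreover,
\[
L=V^{1/2}\big(I+V^{1/2}D_bV^{1/2}\big)^{-1}V^{1/2},\qquad
D_b-D_bLD_b=D_b^{1/2}\big(I+D_b^{1/2}VD_b^{1/2}\big)^{-1}D_b^{1/2}.
\]
So the right sides of \eqref{eq:fp} map the set continuously into itself, and Brouwer's theorem provides a solution. Fix one, and take $\lambda$ larger than the thresholds of the two applications of Lemma~\ref{lem:verify} below. These thresholds are deterministic and do not depend on $\lambda$.

Let $Z_i$ be the $i$th column of $Z$, and let $E_i=[\Pi_1Z_i,\dots,\Pi_kZ_i]\in\R^{N\times k}$. Define $\Gamma$ by
\begin{equation}\label{eq:Gamma}
\Gamma^{-1}=\lambda I+\gamma\,\E_\kappa\frac{R(\kappa)}{1+\chi(\kappa)}=B+\sum_{i=1}^{d'}E_iVE_i^\top,
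\qquad B=\lambda I+\cM+\sum_q\nu_q\Pi_q .
\end{equation}

\paragraph{Averaging over the weights.} Condition on $(\theta,a^0)$. We apply Lemma~\ref{lem:verify} with $Y_i=E_iV^{1/2}$ and the candidate $M=\cG_e(-\lambda)$. The moment hypothesis holds because $Z_i$ is Gaussian with entries of variance $1/d$. Since $\cM$ has bounded rank, the first equation in \eqref{eq:fp} gives
\[
\frac1d\Tr\Pi_qM\to\frac{\beta\pi_q}{L_{qq}+\nu_q+\lambda}=b_q .
\]
As $\Pi_q\Pi_{q'}=0$ for $q\neq q'$, (P1) shows that
\begin{equation}\label{eq:EME}
E_i^\top ME_i=D_b+o(1)+O_*(d^{-1/2}),
\end{equation}
where the $o(1)$ is deterministic and the same for all $i$. By \eqref{eq:holder} and the formula for $L$ above,
\[
T(M)=d'\,\E[E_1LE_1^\top]+o(1)=\sum_qL_{qq}\Pi_q+o(1)=M^{-1}-B+o(1).
\]
This is \eqref{eq:test}. Hence, for $A$ as in the theorem,
\begin{equation}\label{eq:stage1}
\Tr A\big(\Gamma-\cG_e(-\lambda)\big)\to0\quad\text{almost surely.}
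\end{equation}

Let $\Gamma_i$ be $\Gamma$ with the $i$th term left out, and let $Q_i=E_i^\top\Gamma_iE_i$. Combine \eqref{eq:conc}, applied given $Z_i$, with $\E\Gamma=M+o(1)$ and \eqref{eq:EME}. This gives $\max_i\|Q_i-D_b\|\to0$ almost surely. By the resolvent identity and the second equation in \eqref{eq:fp},
\[
E_i^\top\Gamma E_i=Q_i(I+VQ_i)^{-1}\to D_b(I+VD_b)^{-1}=\psi,
\]
uniformly in $i$. Averaging this over $i$, and taking $A=\Pi_q/d$ in \eqref{eq:stage1}, we obtain almost surely
\begin{equation}\label{eq:traces}
\frac1d\Tr\big(Z^\top\Pi_q\Gamma\,\Pi_{q'}Z\big)\to\psi_{qq'},\qquad\frac1d\Tr\Pi_q\Gamma\to b_q .
\end{equation}

\paragraph{Averaging over the data.} Now condition on everything except the second batch. We apply Lemma~\ref{lem:verify} with $Y_\mu=\phi^e_\mu/\sqrt p$, with $\lambda I$ in the role of $B$, and with the candidate $M=\Gamma$. The moment hypothesis is Proposition~\ref{prop:mom}(b). By \eqref{eq:traces} and the definition of $\chi$,
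\[
\big|p^{-1}\Tr\Gamma R(\kappa)-\chi(\kappa)\big|\le o(1)(1+\kappa^2).
\]
So $Y^\top\Gamma Y-\chi(\kappa)\to0$ in $L^2$, by Proposition~\ref{prop:mom}(c). By \eqref{eq:holder} and Proposition~\ref{prop:mom}(a),
\[
T(\Gamma)=\frac np\,\E\frac{\phi^e\phi^{e\top}}{1+\chi(\kappa)}+o(1)=\gamma\,\E_\kappa\frac{R(\kappa)}{1+\chi(\kappa)}+o(1)=\Gamma^{-1}-\lambda I+o(1).
\]
This is \eqref{eq:test} again. Hence, for every $A$ of bounded trace norm that does not depend on the second batch,
\begin{equation}\label{eq:stage2}
\Tr A\big(G_e(-\lambda)-\Gamma\big)\to0\quad\text{almost surely.}
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:end}

\paragraph{Existence.} Consider the functions
\begin{equation}\label{eq:emp}
\frac1d\Tr\Pi_qG_e(z),\qquad\frac1d\Tr\big(Z^\top\Pi_qG_e(z)\Pi_{q'}Z\big).
\end{equation}
They are analytic on $\C\setminus\R_+$ and bounded by $C/\operatorname{dist}(z,\R_+)$. By \eqref{eq:traces} and \eqref{eq:stage2}, almost surely they converge at $z=-\lambda$, for every large rational $\lambda$, to the solution chosen above. By (P6) they converge everywhere to analytic functions $b_q(z)$ and $\psi_{qq'}(z)$. These are deterministic, by the identity theorem.

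We check that no denominator vanishes. Let $\cK_z=\{t-t'z:t,t'\ge0\}$. This closed convex cone contains no line, and $w\mapsto1/w$ exchanges the nonzero elements of $\cK_z$ and $\cK_{\bar z}$. Moreover,
\[
\operatorname{dist}(z,\cK_z)=\operatorname{dist}(z,\R_+),\qquad\operatorname{dist}(-1,\cK_{\bar z})=\operatorname{dist}(z,\R_+)/|z| .
\]
By the spectral theorem, the quadratic form of $G_e(z)$ takes values in $\cK_{\bar z}$. By \eqref{eq:emp}, $b_q$ and $\chi(\kappa)$ then lie in $\cK_{\bar z}$ too. In particular $\chi\ge0$ for negative $z$, and $1+\chi$ is bounded away from zero, uniformly in $\kappa$ and locally uniformly in $z$. So $\nu_q$, $V$ and $\cM$ are analytic, and $\nu_q$ and the forms $e^*Ve$ and $e^*\cM e$ take values in $\cK_z$.

For $e\in\C^k$ and $e'=(I+D_bV)e$, we have
\begin{equation}\label{eq:cone}
e'^*Ve=e^*Ve+\sum_q\bar b_q\,|(Ve)_q|^2,
\end{equation}
and every term on the right lies in $\cK_z$. If $e'=0$, all these terms vanish, so $D_bVe=0$ and $e=0$. Thus $I+D_bV$ is invertible, and \eqref{eq:cone} says that $e'^*Le'\in\cK_z$. Consequently $L_{qq}+\nu_q$ lies in $\cK_z$, and so do all values of the form of $\cM+\sum_q(L_{qq}+\nu_q)\Pi_q$. It follows that $(L_{qq}+\nu_q-z)^{-1}$ and $\cG_e(z)$ exist, are analytic, and are bounded by $1/\operatorname{dist}(z,\R_+)$. The identity theorem extends \eqref{eq:fp} to all of $\C\setminus\R_+$. The sign conditions hold because $\cK_z$ lies in the closed lower half-plane when $\im z>0$.

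\paragraph{Uniqueness.} Take any solution with the stated signs, and let $t=\im z>0$. Then \eqref{eq:cone} gives $\im L_{qq}\le0$, so $\im(1/b_q)\le-t/\beta$. Since $\psi^{-1}=D_b^{-1}+V$, both $|b_q|$ and $\|\psi\|$ are at most $\beta/t$. Near the origin, $L$ and $\nu$ are bounded Lipschitz functions of $(b,\psi)$ that do not involve $z$. So for large $t$, subtracting the equations \eqref{eq:fp} for two solutions at distance $\delta$ gives
\[
\|b-b'\|\le C\delta/t^2,\qquad\|\psi-\psi'\|\le\|b-b'\|+C\delta/t .
\]
Hence $\delta=0$ for large $t$, and the two solutions agree everywhere by analyticity. This proves (i).

\paragraph{Convergence.} The functions $z\mapsto\Tr A(G_e(z)-\cG_e(z))$ are analytic and bounded by $2\|A\|_{\rm tr}/\operatorname{dist}(z,\R_+)$. By \eqref{eq:stage1} and \eqref{eq:stage2}, almost surely they tend to zero at $z=-\lambda$ for every large rational $\lambda$. By (P6) they tend to zero on $\C\setminus\R_+$. This proves (ii). \qed

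\end{document}
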